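# NON-HERMITEAN HOPPING ON A DILUTED LATTICE: the complex spectrum is two-dimensional

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Hatano–Nelson operator in $d\ge2$ dimensions, with each bond removed with a positive but arbitrarily small probability. The real site energies are independent, with a bounded, compactly supported density that is bounded below on some interval. We study the eigenvalue distribution given by hermitization, that is, the Brown measure. Off the real axis, its support is the closure of the open set in which the imaginary vector potential raises the logarithm of the determinant. On the non-real part of that set, the distribution is locally bounded below by a multiple of area. Thus it either stays on the real axis or fills a region of the plane. We show that the second alternative occurs at strong fields when more than half of the bonds are kept. The undiluted lattice is not covered.

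## 1. Introduction

Hatano and Nelson [1] described the depinning of flux lines by a particle that hops in a random potential and an imaginary vector potential. Depinning is signalled by eigenvalues leaving the real axis. In one dimension they move onto curves [3], as Goldsheid and Khoruzhenko proved [4]. In two dimensions, numerical work indicates that they spread over an area [1, 5]. We know of no proof of this for real short-range disorder of fixed strength, nor of a rigorous description of the region they occupy. Here we supply both for a lattice with missing bonds.

Let $d\ge2$ and $h\in\mathbb R^d$. Each bond of $\mathbb Z^d$ is open with probability $p\in(0,1)$. Each site has a real energy $v_x$ with density $f$, and all these variables are independent. We assume throughout that $f$ is bounded, is supported in $[-V_0,V_0]$, and is bounded below by a positive constant on some open interval $I$. The flat distribution is an example. The non-zero entries of the Hamiltonian are
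$$H(x,x)=v_x,\qquad H(x,y)=e^{h\cdot(y-x)}\quad\text{if the bond }xy\text{ is open}.\tag{1.1}$$

Feinberg and Zee [2] obtain the density of eigenvalues from an auxiliary hermitean operator whose spectrum consists of the singular values of $H-z$ and their negatives. If $\tau$ denotes the expected trace per site, their prescription is
$$\Phi(z)=\tau\log|H-z|,\qquad \mu=\frac1{2\pi}\Delta\Phi .\tag{1.2}$$
This is the Brown measure of $H$ [6]. By Śniady's theorem [7], it is the limiting eigenvalue distribution of large finite samples, once a suitable Gaussian perturbation of vanishing norm is added. We write $\Phi_0$ and $\mu_0$ for the case $h=0$, so that $\mu_0$ is the ordinary density of states.

In [2] the boundary of the eigenvalue distribution is located where the auxiliary spectrum opens a gap. This criterion is now a theorem for broad classes of mean-field models [9]. On a lattice, however, rare regions close the gap (compare [8]) even where $\mu$ has no mass; we give an example in Section 6. The region that matters is instead
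$$\Omega=\{z:\ \Phi(z)>\Phi_0(z)\}.\tag{1.3}$$

**Theorem 1.** *Let $d\ge2$, $0<p<1$, $h\in\mathbb R^d$, and let $f$ be as above. Then $\Phi\ge\Phi_0$, and $\Omega$ is bounded and open. For every compact subset of $\Omega\setminus\mathbb R$ there is $c>0$ such that*
$$\mu(E)\ge c\,\mathrm{area}(E)$$
*for all Borel sets $E$ contained in it. Consequently*
$$\operatorname{supp}\mu\setminus\mathbb R=\overline\Omega\setminus\mathbb R .$$
*Either $\mu=\mu_0$, or $\mu$ has a non-zero absolutely continuous part and its support has interior.*

**Theorem 2.** *If in addition $p>1/2$, there are $c,C>0$, depending only on $d,p,f$, such that $\Omega$ contains the disk $|z|<e^{c|h|-C}-2d-V_0$.*

The restriction $p<1$ is essential to our proof. We also do not prove that Śniady's perturbation can be omitted, nor that $\mu$ has no singular part off the real axis.

For hermitean operators, Wegner's lower bound on the density of states [11] rests on the monotonicity of eigenvalues, which is unavailable here. We use rare configurations of bonds instead. Their response to the rest of the lattice, at a given energy, does not determine the energy derivative of that response. This leftover randomness makes $\Phi$ strictly subharmonic, provided that flux passes through these configurations. To show that it does, we adapt the local modification idea of Aizenman and Grimmett [12]. We also use fractional moments in the spirit of [13], and the classical scaling of a matrix by its longest paths [14]. For related uses of determinants in an imaginary vector potential and of the Brown measure on lattices, see [5, 10].

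Section 2 collects some elementary facts. In Section 3 we reduce Theorem 1 to a strict inequality between two determinants. That inequality is proved in Sections 4 and 5, by estimating from both sides the cost of removing a box. Section 6 contains examples and the proof of Theorem 2. A combinatorial lemma is left to the Appendix.

## 2. Some Elementary Facts

Our random operators $T$ are uniformly bounded, of finite range, and stationary under a sublattice of translations. We put
$$\mathcal L(T)=\tau\log|T|=\inf_{\eta>0}\tfrac12\tau\log(TT^*+\eta^2).$$
This is the logarithm of the Fuglede–Kadison determinant. It obeys the Schur complement formula and is subharmonic along holomorphic families [6]. By the formula just written, it is upper semicontinuous under convergence of $*$-moments.

For a rectangular matrix let $\operatorname{Vol}A=\det(AA^*)^{1/2}$. Let $T[\Lambda]$ consist of the rows of $T$ in a box $\Lambda$ made of period cells. Then, as $\Lambda$ runs through growing cubes,
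$$\mathbb E\log\operatorname{Vol}T[\Lambda]\ \ge\ |\Lambda|\,\mathcal L(T),\qquad 
|\Lambda|^{-1}\,\mathbb E\log\operatorname{Vol}T[\Lambda]\to\mathcal L(T)\tag{2.1}$$
(compare [15]). The inequality holds for every box, and is Jensen's inequality for the compression of $TT^*+\eta^2$. The limit follows because, at fixed $\eta>0$, the regularized determinant per site converges by the method of moments.

We shall often make a rectangular matrix square. Let $A$ be $n\times(n+k)$ of rank $n$, and let $A^Y$ denote $A$ without the columns $Y$. Append $k$ rows $X$, with independent standard complex Gaussian entries in a set $Z$ of columns and zeros elsewhere. Then
$$\mathbb E_X\log\left|\det\binom AX\right|=c_k+\frac12\log\sum_{Y\subset Z,\ |Y|=k}|\det A^Y|^2,\tag{2.2}$$
where $c_k$ depends only on $k$. Indeed, for a suitably normalized basis $\Xi$ of $\ker A$, the determinant is $\det(X\Xi)$, and the sum is the Gram determinant of $\Xi$ restricted to $Z$.

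**Lemma 1.** *Suppose that $T$ and $T'$ differ only in certain diagonal entries $\zeta_i$ and $\zeta_i'$. Suppose that, given all other entries, each of these two families is independent, and*
$$\mathbb E\log|\zeta_i-c|\ge\mathbb E\log|\zeta_i'-c|-\epsilon\qquad\text{for all }i\text{ and all }c\in\mathbb C,$$
*where $\epsilon\ge0$. Then $\mathcal L(T)\ge\mathcal L(T')-\epsilon$.*

*Proof.* The determinant in (2.2) is affine in each entry. Replace the entries one at a time and use (2.1). ∎

The function $c\mapsto\mathbb E\log|v_0-c|$ is uniformly continuous, so by Lemma 1 the functions $\Phi$ and $\Phi_0$ are continuous. In a finite box, conjugation by $e^{h\cdot x}$ removes the vector potential. Since $\operatorname{Vol}(H-z)[\Lambda]$ dominates the principal minor on $\Lambda$, (2.1) gives $\Phi\ge\Phi_0$, first off the real axis and then everywhere. The moments $\tau(H^k)$ do not depend on $h$, so $\Phi=\Phi_0$ for large $|z|$. Thus $\Omega$ is bounded and open, and $\mu=\mu_0$ outside $\overline\Omega$. All of Theorem 1 will therefore follow from its lower bound on $\mu$.

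Finally, if $v$ is a real variable with bounded density, then uniformly in $c\in\mathbb C$,
$$\mathbb P(|v-c|<\epsilon)\le C\epsilon,\qquad \mathbb E|v-c|^{-\beta}\le C^\beta\quad(0<\beta\le\tfrac12).\tag{2.3}$$
For bounded $v$ and $z$, this gives $\mathbb E|a(v-z)+b|^{-1/2}\le C\max(|a|,|b|)^{-1/2}$. Now let $P$ be a polynomial in a fixed number of variables $v_x-z$, affine in each, and let $\|P\|$ be the largest modulus of its coefficients. Iteration gives $\mathbb E|P|^{-1/2}\le C\|P\|^{-1/2}$, and hence
$$\mathbb E\log|P|=\log\|P\|+O(1).\tag{2.4}$$
This remains true under any law that has a bounded density with respect to the product law.

## 3. The Interferometer: Reduction to a Strict Inequality

Fix $z_0\in\Omega\setminus\mathbb R$. As $H$ is real, we may assume $\operatorname{Im}z_0>0$.

### 3.1 A ring with a tail

An *interferometer* is the following pattern of open bonds. Two sites $j_1,j_2$ sit at opposite corners of a planar rectangle. The two halves of its perimeter are the *arms*, each with an even number $n$ of interior sites. A straight chain of $m$ sites, the *tail*, points outward from the first site of arm 1. Two further bonds, the *leads*, join $j_1$ and $j_2$ to two outside sites, the *ports*. We write $\mathcal G$ for the sites of the ring and the tail. All other bonds touching $\mathcal G$ are closed.

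We remove $h$ by conjugation. Eliminating the tail adds
$$\zeta(z)=-R(1,1),\qquad R=(H_{\rm tail}-z)^{-1},$$
to the first diagonal entry of arm 1. Note that $\operatorname{Im}\zeta<0$ when $\operatorname{Im}z>0$. Let $D_1^\zeta$ and $D_2$ be the determinants of $H-z_0$ on the interiors of the arms, the first including $\zeta$.

Eliminating all of $\mathcal G$ adds a $2\times2$ matrix on the ports. There are just two paths from $j_1$ to $j_2$, and they have equal length. By Cramer's rule, both off-diagonal entries of this matrix are therefore proportional to
$$D_1^\zeta+D_2 .\tag{3.1}$$
This is a non-constant affine function of $\zeta$. We call its zero $\zeta_*$. When $\zeta=\zeta_*$ the interferometer transmits nothing at the energy $z_0$.

**Lemma 2.** *There are $m$, $n$ and site energies $v^*\in I^{\mathcal G}$ such that:*

*(a) the map from the energies on the tail to $(\zeta(z_0),\zeta'(z_0),\zeta''(z_0))\in\mathbb C^3$ is a submersion at $v^*$;*

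*(b) $\zeta(z_0)=\zeta_*$ at $v^*$.*

*Proof.* For real $b$, let $\lambda(b)$ solve $\lambda+\lambda^{-1}=b-z$ with $|\lambda|>1$.

(a) Give the tail a constant energy $b\in I$ with $b\ne\operatorname{Re}z_0$. As $m\to\infty$,
$$\partial\zeta/\partial v_k=R(1,k)^2\to q(z)^k,\qquad q=\lambda(b)^{-2},$$
uniformly near $z_0$. Here $q'(z_0)\neq0$ and $q(z_0)\notin\mathbb R$. Suppose that a real linear combination of $q,\dots,q^6$ vanishes to third order at $z_0$. Then a real polynomial of degree at most five has triple zeros at both $q(z_0)$ and its conjugate, so it is zero. The six limiting vectors in $\mathbb C^3$ are thus independent over $\mathbb R$, which proves (a) for large $m$.

(b) Give an arm the energy $b$ on its first half and $b'$ on its second half. Its determinant is $\prod r_k$, where $r_k=v_k-z_0-1/r_{k-1}$. The $r_k$ stay in a compact part of the lower half-plane, on which the recursion uniformly contracts the hyperbolic metric. Hence, with or without the term $\zeta$,
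$$\frac2n\sum_k\log r_k\to\log\lambda(b)+\log\lambda(b')\tag{3.2}$$
uniformly in $b,b'\in I$.

Now $(\partial_b\log\lambda)^{-2}=(b-z_0)^2-4$ traces a parabola, so its argument is not constant. The right side of (3.2) is therefore a local diffeomorphism near some $(b_0,b_0')\in I^2$. Put these two values on arm 1. By stability of the degree, for large $n$ there are values $(b,b')$ on arm 2 with $\log D_2=\log D_1^{\zeta}+i\pi$. ∎

### 3.2 The leftover randomness

Put $w=z-z_0$. By Lemma 2, the energies on $\mathcal G$ near $v^*$ have smooth coordinates $(u,\xi)$. Here $u$ consists of the energies on the ring and all but six of those on the tail, while $\xi\in\mathbb C^3$ is defined by
$$\zeta(z)=\zeta_*(u)+a_1w+a_2w^2+\kappa(\xi_0+\xi_1w+\xi_2w^2)+O(w^3).\tag{3.3}$$
The numbers $a_1,a_2$ are the Taylor coefficients at $v^*$, and $\kappa>0$ is a small constant.

Let $\pi$ be the law under which $u$ is uniform in a small cube and $\xi$ is independent of $u$ and uniform in the unit ball. It has a bounded density supported in $I^{\mathcal G}$. So $\epsilon_0\pi\le\frac12f^{\otimes\mathcal G}$ for some $\epsilon_0>0$, and we can write $f^{\otimes\mathcal G}=\epsilon_0\pi+(1-\epsilon_0)\pi'$.

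Divide $\mathbb Z^d$ into equal cubic *cells*, each containing a fixed translate of $\mathcal G$ well inside it. In each cell, draw the energies on $\mathcal G$ from $\pi$ with probability $\epsilon_0$, and from $\pi'$ otherwise. This does not change the model. Call a cell *active* if $\pi$ was chosen and its bonds form the interferometer.

In each active cell, detach the tail and put the term $\zeta(z)$ in its place. By Schur's formula this leaves $\mathcal L$ unchanged. Next, replace $\zeta(z)$ by
$$\zeta_*(u)+a_1w+a_2w^2+\kappa e^s\xi_0,\tag{3.4}$$
and let $\Psi(z,s)$ be the value of $\mathcal L$ for the resulting operator. The detached tails form a direct summand that does not depend on $s$, and they can be ignored in comparisons.

Clearly $\Psi(z_0,0)=\Phi(z_0)$, and $\Psi$ is subharmonic in $z$. It is also a radial subharmonic function of the complex parameter $e^s$, and hence convex in $s$.

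By unitary invariance, $\xi_0+\xi_1w+\xi_2w^2$ has the same law as $e^{s_r}\xi_0$, where
$$r=|w|,\qquad s_r=\tfrac12\log(1+r^2+r^4).$$
For small $r$, the variable $\zeta(z)$ has a bounded planar density given $u$, because $\xi_0\mapsto\zeta(z)$ is $C^1$-close to a fixed invertible affine map. Dropping the remainder in (3.3) therefore raises $\mathbb E\log|\zeta(z)-c|$ by at most $Cr^3\,\mathbb E|\zeta(z)-c|^{-1}\le Cr^3$. Lemma 1 gives
$$\Phi(z)\ge\Psi(z,s_r)-Cr^3.\tag{3.5}$$
In other words, moving away from $z_0$ in any direction increases the noise in the interferometers. We need to know that this noise matters.

**Proposition 3.** *If $z_0\in\Omega$ and $\operatorname{Im}z_0>0$, then $\Psi(z_0,-\infty)<\Phi(z_0)$.*

*Proof of Theorem 1, given Proposition 3.* By upper semicontinuity, there are $\delta,s_*>0$ such that $\Psi(z,-s_*)\le\Phi(z_0)-\delta$ for $z$ near $z_0$. Convexity gives
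$$\Psi(z,s_r)\ge\Psi(z,0)+\frac{s_r}{s_*}\big(\Psi(z,0)-\Phi(z_0)+\delta\big).$$
Average over the circle $|z-z_0|=r$, and use (3.5) and the subharmonicity of $\Psi(\cdot,0)$. For all small $r$,
$$\frac1{2\pi}\int_0^{2\pi}\Phi(z_0+re^{it})\,dt\ \ge\ \Phi(z_0)+\frac{\delta s_r}{s_*}-Cr^3\ \ge\ \Phi(z_0)+cr^2.\tag{3.6}$$

The construction can be repeated at every $z_1$ near $z_0$, with the same interferometer and the same $a_1,a_2,\kappa,\epsilon_0$. The coordinates depend smoothly on $z_1$, and the $*$-moments of the comparison operator are jointly continuous in $(z_1,z,e^s)$. Since $\Phi$ is continuous, $\delta$ and $s_*$ can be chosen uniformly. So (3.6) holds with one constant $c$ at all centers near $z_0$. Thus $\Phi-c|z|^2$ is subharmonic there, which means that $\mu\ge(2c/\pi)\,\mathrm{area}$ there. Compactness completes the proof. ∎

## 4. The Cost of Removing a Box: Lower Bound

From now on $z=z_0$. Constants may depend on the model, on $z_0$ and on the interferometer.

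Start from (3.4) with $s=0$. *Block* each active interferometer independently with probability $\theta$, by setting its $\xi_0$ to zero in (3.4). The resulting operator $T_\theta$ satisfies
$$\mathcal L(T_0)=\Phi(z_0),\qquad\mathcal L(T_1)=\Psi(z_0,-\infty).$$
After $h$ is removed, every finite principal block of $T_\theta$ has imaginary part at most $-\operatorname{Im}z_0$. Every such block is therefore invertible, with a bound depending only on its diameter.

Call a site *ordinary* unless it lies in the set $\mathcal G$ of an active cell. Let $S$ be the Schur complement of $T_\theta$ on the ordinary sites. Its entries join only equal or adjacent cells. Let $D_a$ be the determinant eliminated in the cell $a$, with $D_a=1$ if $a$ is inactive. Given the bonds, the sets of active and blocked cells, and all other energies, the energy at an ordinary site has density at most $2\|f\|_\infty$.

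Take a large cube $\Lambda$ made of cells, with $N$ sites, and put $A=S[\Lambda]$. For $\eta>0$ define
$$F=\sum_{a\subset\Lambda}\log|D_a|+\tfrac12\log\det(AA^*+\eta^2).\tag{4.1}$$
Then $\mathbb EF/N\to\mathcal L(T_\theta)$ as first $N\to\infty$ and then $\eta\to0$. For a cube $B$ made of cells, let $F_{B^c}$ be the same quantity with the rows, columns and factors $D_a$ of $B$ deleted.

Tile $\Lambda$, apart from a boundary layer of bounded thickness, by cubes $B''$ with $\ell$ cells on a side. Let $B'$ and $B$ be $B''$ enlarged by one and by two layers of cells. Sums over $B$ refer to this family.

**Lemma 4.** *For fixed large $\ell$ and fixed $\eta$, uniformly in $\theta$,*
$$\sum_B\mathbb E\,(F-F_{B^c})\ \ge\ N\big(\mathcal L(T_\theta)-C\ell^{-1/2}\log\ell\big)-o(N).$$
*The constant $C$ does not depend on $\ell$ or $\eta$.*

The independence of $\eta$ is the point of the lemma. It comes from an imaginary gauge transformation adapted to the sample.

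Give each row $x$ of $A$ an extra column, whose only entry is $\eta\omega_x$, where the $\omega_x$ are independent uniform phases. Complete the result to a square matrix $M$ by Gaussian rows, and let $G=M^{-1}$. By (2.2),
$$\mathbb E\,(F-F_{B^c})=\sum_{a\subset B}\mathbb E\log|D_a|+\mathbb E\log\left|\frac{\det M}{\det M_{B^c}}\right|,\tag{4.2}$$
where $M_{B^c}$ omits the rows and columns of the ordinary sites of $B$.

We also have $\mathbb E\log^+\|G\|=O(\log N)$ at fixed $\eta$. To see this, split the column space into the kernel of the non-Gaussian rows and its orthogonal complement. Then $M$ becomes block triangular. One diagonal block has singular values at least $\eta$, and the other is a square Gaussian matrix.

**Lemma 5.** *There are random functions $\varphi$ and $\chi$ on the ordinary sites of $\Lambda$, with $0\le\varphi\le\log^+\|G\|$ and $\mathbb P(\chi(x)>t)\le Ce^{-t}$, such that*
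$$e^{-\varphi(x)}|G(x,y)|e^{\varphi(y)}\le\exp\Big(\chi(x)+C\sqrt{2+|x-y|}\Big).\tag{4.3}$$
*The constant $C$ does not depend on $\eta$, $N$ or $\theta$.*

*Proof.* We have
$$G(x,y)G(y,x')=-\partial G(x,x')/\partial v_y .$$
As a function of $v_y$, the entry $G(x,x')$ is a ratio of two affine functions. Unless it vanishes identically, its logarithmic derivative consists of at most two terms $\pm1/(v_y-c)$. By (2.3),
$$\mathbb P\big(|G(x,y)G(y,x')|>t\,|G(x,x')|\big)\le C/t .$$
Write $r_{xy}=2+|x-y|$. Let $\chi(y)\ge0$ be the least number for which
$$|G(x,y)G(y,x')|\le e^{\chi(y)}(r_{xy}r_{yx'})^{d+1}|G(x,x')|\qquad\text{for all }x,x'.\tag{4.4}$$
A union bound gives the stated tail for $\chi$.

Given any sequence of sites $x_0,\dots,x_k$ with $k\ge1$, we can use (4.4) to merge adjacent steps until only one is left. With the order of merging described in the Appendix, we obtain
$$\sum_{i<k}\Big(\log|G(x_i,x_{i+1})|-\chi(x_i)-C\sqrt{r_{x_ix_{i+1}}}\Big)\le\log|G(x_0,x_k)|.$$
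Define $\varphi(x)$ as the supremum of the left side over all sequences starting at $x$, including the one with no steps. Then $0\le\varphi\le\log^+\|G\|$. Prefixing the step $x\to y$ to sequences starting at $y$ gives (4.3). ∎

*Proof of Lemma 4.* Here all sets consist of ordinary sites. A subscript $\varphi$ means that the entry $(x,y)$ is multiplied by $e^{\varphi(y)-\varphi(x)}$.

For $J\subset B'$ with $|J|=|B''|$, let $P_J$ be the minor of $M$ that omits the rows $B'\setminus B''$ and the columns $B'\setminus J$. Take its coefficient of $\prod_{x\in B\setminus B'}v_x$, and then set $\omega_x=0$ on $B''$. What remains is the determinant of a block triangular matrix, namely
$$P_J^0=\pm\det A[B'',J]\,\det M_{B^c}.$$

For a uniform phase, $\mathbb E|1+c\omega|^{-\beta}\le e^{C\beta^2}$ for all $c$ and all $0<\beta\le\frac12$. For $|c|\le1$ this follows from the binomial series and Parseval's identity, and the case $|c|>1$ reduces to that one. Together with (2.3), this gives
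$$\mathbb E\,|P_J^0/P_J|^{\beta}\le\exp\big(C\beta\ell^{d-1}+C\beta^2\ell^d\big),$$
where the ratio is read as zero if $P^0_J=0$. There are at most $\exp(C\ell^{d-1}\log\ell)$ sets $J$. Taking $\beta=\ell^{-1/2}$, we find that $\Theta=\max_J|P_J^0/P_J|$ satisfies
$$\mathbb E\log\Theta\le C\ell^{d-1/2}\log\ell .$$

By Jacobi's identity for the minors of an inverse,
$$|\det A_\varphi[B'',J]|\le\Theta\left|\frac{\det M}{\det M_{B^c}}\right|\;\big|\det G_\varphi[B'\setminus J,\ B'\setminus B'']\big| .$$
The last determinant has size $O(\ell^{d-1})$. By (4.3), its logarithm is at most $C\ell^{d-1}(\sqrt\ell+\max_B\chi)$, and $\mathbb E\max_B\chi\le C\log\ell$. The Cauchy–Binet formula now gives
$$\mathbb E\log\operatorname{Vol}A_\varphi[B'']\le\mathbb E\log\left|\frac{\det M}{\det M_{B^c}}\right|+C\ell^{d-1/2}\log\ell .\tag{4.5}$$

Let $\Lambda'$ be the union of the tiles. The volume spanned by a set of rows is at most the product of the volumes spanned by its parts. Moreover, in a non-zero maximal minor of $A_\varphi[\Lambda']$, all but $O(N^{1-1/d})$ of the gauge factors cancel. Hence
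$$\sum_B\log\operatorname{Vol}A_\varphi[B'']\ \ge\ \log\operatorname{Vol}A[\Lambda']-CN^{1-1/d}\log^+\|G\| .$$
Take expectations and combine with (2.1), (4.2) and (4.5). ∎

## 5. The Cost of Removing a Box: Upper Bound

We now show that cutting bonds is cheap unless blocking interferometers is expensive.

### 5.1 Clearing one cell

Let $g_a$ be the value of $F$ with the cell $a$ unblocked, minus its value with $a$ blocked. It is zero if $a$ is inactive. Apart from the factors coming from the tails, $e^{2F}$ is a sum of squared moduli of minors, each affine in the variable $\xi_0$ of the cell $a$. By subharmonicity, *the average of $g_a$ over $\xi$ is non-negative, whatever the rest of the configuration*. Also
$$-\frac{d}{d\theta}\,\mathbb EF=\sum_a\mathbb E\,g_a .\tag{5.1}$$

Let $Q$ be an $\ell^1$-ball centered in $a$, whose radius is a large fixed multiple of the side of a cell. We call the outer neighbors of $Q$ *terminals*. Let $U\subset\Lambda$ be a cube of cells, of fixed size, containing $Q$ and its terminals. Let $e_a\ge0$ be the decrease of $F$ when $\eta$ is replaced by zero in the rows of $U$.

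Fischer's inequality for the positive matrix $1-\eta^2(AA^*+\eta^2)^{-1}$ shows that such decreases are superadditive over disjoint sets of rows. The cubes $U$ split into boundedly many disjoint families, so
$$\sum_ae_a\le C\,\big(F-F|_{\eta=0}\big).\tag{5.2}$$

The *exterior* $\mathcal E$ consists of all data of the cells outside $U$ and all bonds not touching $U$. A *state* $\sigma$ specifies the bonds touching $U$, and which cells of $U$ are active and which are blocked. There are finitely many states. Let $\sigma^a$ be obtained from $\sigma$ by closing all bonds that touch $a$.

**Lemma 6.** *Let $0<\theta_0\le\frac12$ and $\theta_0/2\le\theta\le\theta_0$. For every state $\sigma$,*
$$\mathbb E[F\,|\,\mathcal E,\sigma]-\mathbb E[F\,|\,\mathcal E,\sigma^a]\ \le\ C+C(\theta_0)\,\mathbb E[g_a+e_a\,|\,\mathcal E].$$
*The constants do not depend on $\eta$ or $N$.*

*Proof.* There are three steps.

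*Step 1: reduction to one determinant.* Form a square matrix $\widehat M$ in the same way as $M$, with three changes: do not eliminate the interferometers in $U$, give the rows of $U$ no extra columns, and let the Gaussian rows vanish on the columns of $U$. Let $\widehat F$ be $\mathbb E_X\log|\det\widehat M|-c_k$, plus the terms $\log|D_b|$ from the cells outside $U$. We claim that
$$\widehat F\le F-e_a\le\widehat F+C.\tag{5.3}$$

By (2.2), the two quantities come from Gram determinants of two quadratic forms on the same kernel. The forms differ by the squared norm on the ordinary sites of $U$. Since the block of $T_\theta$ on $U$ has a bounded inverse, the values of a kernel vector on $U$ are bounded in terms of its values next to $U$. The difference of the forms thus has bounded rank and is at most a constant times the smaller form. This proves (5.3).

For a set $W$ of bonds touching $U$, let $P_W$ be $\det\widehat M$ with exactly these bonds open, and with the diagonal entries on $U$ regarded as free variables. Put $\mathcal N(W)=\mathbb E_X\log\|P_W\|$. By (3.1), a blocked interferometer acts like a detached one, together with bounded shifts of the energies at its ports. So (2.4) gives
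$$\mathbb E[\widehat F\,|\,\mathcal E,\sigma]=\mathcal N(W_\sigma)+c(\mathcal E)+O(1),\tag{5.4}$$
where $W_\sigma$ consists of the open bonds of $\sigma$ other than the leads of blocked interferometers.

*Step 2: one wire suffices.* Let $W^0$ be $W$ without the bonds touching $Q$. For distinct terminals $x,y$, let $W^{xy}$ be $W^0$ together with the interferometer in $a$ and two disjoint paths in $Q\setminus\mathcal G$ that join its ports to $x$ and $y$.

Such paths exist. Any two distinct points of an $\ell^1$-sphere of radius at least two have distinct neighbors on the next smaller sphere. So $x$ and $y$ can be led disjointly into a cube that lies in $Q$ and surrounds the cell. It follows that no single site separates $\{x,y\}$ from the ports, and Menger's theorem applies.

We claim that
$$\|P_{W^0}\|\le\|P_W\|,\qquad \frac{\|P_W\|}{\|P_{W^0}\|}\le C\max_{x\ne y}\left(\frac{\|P_{W^{xy}}\|}{\|P_{W^0}\|}\right)^{C}.\tag{5.5}$$
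Let $P$ be the determinant with the sites of $Q$ deleted. It is the coefficient in $P_W$ of the product of all variables in $Q$, and $\|P\|=\|P_{W^0}\|$. This gives the first inequality.

For the second, choose a point of the unit polydisk at which $|P|\ge c\|P\|$ and $|P_W|\ge c\|P_W\|$. A maximum point of $|PP_W|$ will do. At this point, let $\Gamma$ be the inverse of the matrix with $Q$ deleted, restricted to the terminals. The principal minors of $\Gamma$ are derivatives of $P$ divided by $P$, so they are bounded. If $\Gamma_*$ is the largest modulus of an entry of $\Gamma$, Schur's formula gives
$$\|P_W\|\le C\|P\|(1+\Gamma_*)^C.$$

We may assume that $\Gamma_*$ is large. Then $\Gamma_*=|\Gamma(x,y)|$ with $x\ne y$, and the bound on the $2\times2$ principal minor forces $|\Gamma(y,x)|\le C/\Gamma_*$. Fix a simple open path from $x$ to $y$ through $Q$ in $W^{xy}$. In $P_{W^{xy}}$, take the coefficient of the product of the variables at all other sites of $Q$, and set the variables on the interior of the path to zero. At our chosen point the result is
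$$P\cdot\big(\pm e^{h\cdot(x-y)}\Gamma(x,y)\pm e^{h\cdot(y-x)}\Gamma(y,x)+O(1)\big),$$
because the remaining terms involve only principal minors of $\Gamma$. Hence $\|P_{W^{xy}}\|\ge c\|P\|\Gamma_*$, and (5.5) follows.

If the leads are removed from $W^{xy}$, what is left in $Q$ consists of detached pieces and two dead ends. The polynomial is then a bounded combination of derivatives of $P$, so its norm is at most $C\|P\|$.

*Step 3: conclusion.* Take $W=W_\sigma$. Consider the two states with bonds $W^{xy}$ in which $a$ is the only active cell of $U$. Call them $\sigma_1$ if $a$ is unblocked and $\sigma_2$ if it is blocked. By (5.3), (5.4) and the last remark,
$$\mathcal N(W^{xy})-\mathcal N(W^0)\le C+\mathbb E[g_a\,|\,\mathcal E,\sigma_1]+\mathbb E[e_a\,|\,\mathcal E,\sigma_2].$$
The states $\sigma$ and $\sigma^a$ have the same $W^0$. So by (5.3)–(5.5), the left side in the lemma is at most
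$$C+\mathbb E[e_a\,|\,\mathcal E,\sigma]+C\sum_{x\ne y}\big(\mathcal N(W^{xy})-\mathcal N(W^0)\big).$$
Every state has conditional probability at least $c(\theta_0)$, and all conditional means of $g_a$ and $e_a$ given a state are non-negative. The lemma follows. ∎

### 5.2 Proof of Proposition 3

By (5.1), $\mathcal L(T_\theta)$ is non-increasing in $\theta$. Suppose that the proposition fails. Then $\mathcal L(T_\theta)=\Phi(z_0)$ for all $\theta$.

Fix $\theta_0$, $\ell$ and $\epsilon>0$. For small $\eta$ and large $N$, and for every $\theta$,
$$N\Phi(z_0)\le\mathbb E_\theta F|_{\eta=0}\le\mathbb E_\theta F\le\mathbb E_0F\le N(\Phi(z_0)+\epsilon).$$
By (5.1) and (5.2), there is therefore some $\theta\in[\theta_0/2,\theta_0]$ with
$$\sum_a\mathbb E\,(g_a+e_a)\le C(\theta_0)\,\epsilon N.\tag{5.6}$$

Take one of the cubes $B$ of Section 4. We choose the untiled layer thick enough that the cubes $U$ belonging to its cells lie in $\Lambda$. Close the bonds touching the boundary cells of $B$, one cell at a time, and call the final value $F^{\rm cut}$. At each stage the configuration has the original law, conditioned on an event of probability at least $(1-p)^{C\ell^{d-1}}$. Lemma 6 thus gives
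$$\mathbb E\,(F-F^{\rm cut})\le C\ell^{d-1}+C(\theta_0,\ell)\sum_{a\subset B}\mathbb E\,(g_a+e_a).\tag{5.7}$$

The cube $B$ is now detached. As $\eta\to0$, the difference $F^{\rm cut}-F_{B^c}$ tends uniformly to the logarithm of the modulus of the determinant on the detached cube. In this determinant $h$ can be removed by conjugation. Unblocking an interferometer changes its logarithm by $O(1)$, since both matrices then have inverses bounded by $1/\operatorname{Im}z_0$. Hence, for small $\eta$,
$$\mathbb E\,(F^{\rm cut}-F_{B^c})\le|B|\big(\Phi_0(z_0)+C\theta_0+o_\ell(1)\big),\tag{5.8}$$
where $o_\ell(1)\to0$ as $\ell\to\infty$.

Sum (5.7) and (5.8) over $B$, use (5.6), and compare with Lemma 4. Letting $N\to\infty$, we obtain
$$\Phi(z_0)\le\Phi_0(z_0)+C\theta_0+o_\ell(1)+C(\theta_0,\ell)\,\epsilon .$$
Now let $\epsilon\to0$, then $\ell\to\infty$, and then $\theta_0\to0$. This gives $\Phi(z_0)\le\Phi_0(z_0)$, contrary to $z_0\in\Omega$. Proposition 3, and with it Theorem 1, is proved. ∎

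## 6. Two Examples

### 6.1 Below the percolation threshold

If all open clusters are finite, $H$ is a direct sum of finite matrices, each similar to its counterpart at $h=0$. So $\Omega$ is empty and $\mu=\mu_0$.

On the other hand, the lattice contains arbitrarily large fully open boxes with nearly constant site energy. The spectrum of $H$ therefore contains the points
$$v+2\sum_i\cos(k_i-ih_i),\qquad v\in I,\quad k\in\mathbb R^d.$$
For $h\neq0$ these points cover a region of the plane. The auxiliary hermitean spectrum has no gap there, and yet $\mu$ has no mass off the real axis. This is why the gap criterion must be replaced by (1.3).

### 6.2 Strong fields

We now prove Theorem 2. As a function of $h\in\mathbb C^d$, $\Phi(z)$ is plurisubharmonic and does not depend on $\operatorname{Im}h$. It is therefore convex in real $h$, and by reflection symmetry it is even in each component. Setting all components but the largest to zero can thus only lower it. So it suffices to treat $h=(h_1,0,\dots,0)$ with $h_1>0$.

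For $p>1/2$, a planar square of side $L$ contains at least $cL$ edge-disjoint open left–right crossings, with probability tending to one [16, Lemma 11.22]. Uncross them and order them from bottom to top. If two of them contain equal or adjacent sites, then every crossing between them passes through one of those sites. Keeping every tenth crossing therefore leaves paths that are not adjacent to one another. Shorten each of them until it has no open chord.

Do this in every coordinate plane of a cube whose remaining coordinates are even. We obtain $k=O(L^{d-1})$ paths, with $\mathbb Ek\ge cL^{d-1}$.

Restrict $H-z$ to the cube. For each path, delete the row of its last site and the column of its first site, and let $P$ be the resulting minor. The coefficient in $P$ of the product of all energies off the paths is a product of triangular determinants, of modulus $e^{kh_1L}$. By (2.3), uniformly in $z$,
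$$\mathbb E\log|P|\ge(ch_1-C)L^d .$$
On the other hand, if $T$ is the restricted matrix, then $|P|\le\eta^{-k}\det(TT^*+\eta^2)^{1/2}$. Letting $L\to\infty$ and then $\eta\to0$ gives $\Phi(z)\ge ch_1-C$. Since $\Phi_0(z)\le\log(|z|+2d+V_0)$, Theorem 2 follows. ∎

At strong fields the support of $\mu$ thus contains a whole disk, of exponentially large radius. The spectrum of the clean lattice in a strong axial field is instead a ring with an empty center. Under the hypotheses of Theorem 2, that disk at the center is filled however weak the dilution is.

## Appendix: Merging the Steps of a Path

Consider a row of numbers $r_1,\dots,r_k\ge2$. Two adjacent numbers $r,r'$ may be replaced by $r+r'$, at a cost $\log(rr')$. We show that the row can be reduced to a single number at a total cost of at most $C\Sigma$, where $\Sigma=\sum_i\sqrt{r_i}$.

In round $j=1,2,\dots$, merge adjacent numbers that are both at most $2^j$, for as long as this is possible. Each such merger costs at most $2j\log2$.

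Suppose that $n$ numbers are present at the start of round $j$. Of any two adjacent ones, at least one exceeds $2^{j-1}$. Merging never increases the sum of the square roots, so $\lfloor n/2\rfloor\,2^{(j-1)/2}\le\Sigma$. Round $j$ therefore contains at most $n-1\le2^{(3-j)/2}\Sigma$ mergers, and the total cost is at most
$$\sum_{j\ge1}2j\log2\cdot2^{(3-j)/2}\,\Sigma=C\Sigma .$$

In Lemma 5, the number attached to a merged step from $x$ to $x'$ is always at least $r_{xx'}$. Hence (4.4) applies to every merger.
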